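# On approximating the maximum-entropy probability consistent with an upper envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaffray's algorithm finds the maximum-entropy probability consistent with a 2-monotone capacity. Baroni and Vicig extended it to some, but not all, coherent upper probabilities. We determine how well the problem can be approximated in polynomial time when a coherent upper probability on $N$ atoms is given as the upper envelope of $k\le N^\kappa$ precise probabilities, with $0<\kappa\le1$ fixed. The best mixture of these probabilities misses the maximum entropy by at most $\kappa e^{-\kappa}\log N+O(\log\log N)$. Unless P = NP, no polynomial-time algorithm returning a consistent probability has a smaller leading constant. For unrestricted $k$ the constant is $1/e$. Finally, for $2\le k\le N/(100\log N)$ independent, uniformly random probabilities, we show that with probability tending to one the loss is at most $N^{33}2^{-N/(k-1)}$, while neither of the two earlier algorithms returns a consistent probability.

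**Keywords:** Coherent upper probabilities, Maximum entropy, Hardness of approximation.

## 1 Introduction

The maximum-entropy element of a credal set serves as a precise summary of an imprecise model, and its entropy is a standard measure of total uncertainty. For 2-monotone capacities it is found by Jaffray's *algorithm J* [13] or by the procedure of [1], and Vu, Destercke and Pichon [19] have recently shown that this case is strongly polynomial. Klir [15] suggested that the same method applies to all lower probabilities. Baroni and Vicig [3] showed that it does not, and introduced *algorithm G*, which is correct on a larger family. Their experiments, on at most ten atoms, found that G nearly always returns a probability and is usually close to optimal. Both algorithms inspect all $2^N$ events of a space with $N$ atoms, and neither comes with an error bound outside its scope.

This leaves the question of what an efficient algorithm can achieve on an arbitrary coherent upper probability. Every such model is the upper envelope of finitely many precise probabilities $P_1,\dots,P_k$ [20]. The examples of [3] are specified in this way, as are models learned from several data sets [6], and we take the list $P_1,\dots,P_k$ as the input. Maximizing entropy over the mixtures of the $P_j$ is easy and is common practice [21], but many consistent probabilities need not be mixtures. The two sets coincide for finitely many non-atomic measures [2, 5]. On finite spaces they differ, and testing membership in the core is co-NP-complete for the related class of linear production games [8]. We know of no earlier approximation threshold for their maximum entropies.

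Our main result is such a threshold. For $k\le N^\kappa$, with $0<\kappa\le1$ fixed, and assuming P $\ne$ NP, the smallest entropy loss that a polynomial-time algorithm returning a consistent probability can guarantee is

$$(\kappa e^{-\kappa}+o(1))\log N .$$

The best mixture attains it. Without a restriction on $k$ the constant is $1/e$. In that case one run of algorithm J, on a suitable possibility measure, gives an upper bound of the same optimal quality. We also show that $(1/e+o(1))\log N$ is the worst-case entropy cost of the best 2-monotone outer approximation, a kind of approximation studied in [16].

Section 2 recalls algorithms J and G and shows that G can lose almost all the entropy. Section 3 describes the mixture procedure, called *algorithm M*. Section 4 proves its guarantee and its optimality, the latter from a theorem of Guruswami and Lee [11]. Section 5 gives an asymptotic counterpart of the experiments of [3] for uniformly random envelopes. Section 6 lists the remaining questions.

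## 2 Algorithms J and G on upper envelopes

Let $\Omega$ have $N\ge2$ atoms. Capital letters denote probabilities and the corresponding small letters their distributions on the atoms. We write $E_Q$ for expectation under $Q$ and $U_A$ for the uniform probability on $A$. Both $\log$ and the entropy $H$ are in base 2, and $L=\log N$.

Given $P_1,\dots,P_k$, put $\overline P(S)=\max_jP_j(S)$. A probability $Q$ is *consistent* with $\overline P$ if $Q(S)\le\overline P(S)$ for every event $S$. Passing to complements, this is equivalent to

$$\min_jP_j(S)\le Q(S)\le\max_jP_j(S),\qquad\forall S\subseteq\Omega. \tag{1}$$

Let $P^*$ be the consistent probability of maximum entropy, and $H^*=H(P^*)$. In statements about running time the input consists of the $kN$ rational numbers $p_j(\omega)$.

Algorithm G assigns values to the atoms in stages. If $B$ is the set of atoms already treated, it selects $S\not\subseteq B$ minimizing

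$$\frac{\overline P(S)-P_G(S\cap B)}{|S\setminus B|}$$

and gives this value to each atom of $S\setminus B$. Algorithm J does the same, but considers only supersets of $B$. We need the following facts from [3, 13].

**Properties of algorithms J and G**

1. Both start with a set $A$ minimizing $\overline P(A)/|A|$, and neither later assigns a value below this ratio.
2. $P_J$ is a probability, and it agrees with the input capacity on every set $\{p_J<t\}$. It is optimal if the input is 2-alternating, that is, conjugate to a 2-monotone capacity. Otherwise it may be inconsistent.
3. $P_G\le\overline P$ always holds, but $P_G(\Omega)$ may be less than 1.

Even for $k=2$, and even when $P_G$ is a probability, its entropy can be almost as far from $H^*$ as possible.

**Example 1** Let $\Omega$ be the disjoint union of $\{o\}$, $A_1$ and $A_2$, with $|A_1|=|A_2|=n\ge2$. Put $P_1=U_{A_1}$ and $P_2=\frac1nU_{A_2}+(1-\frac1n)U_{\{o\}}$. The mixture $Q=(P_1+nP_2)/(n+1)$ gives $\alpha=1/(n(n+1))$ to every atom except $o$, which receives more.

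As long as G agrees with $Q$, every ratio it examines is at least $\alpha$, because $Q\le\overline P$. The ratio is larger if $o\in S$. Each set $A_2\cup\{\omega\}$ with $\omega\in A_1$ attains $\alpha$ until all its atoms are treated. Hence G gives $\alpha$ to all of $A_1\cup A_2$, and then gives $q(o)$ to $o$. Thus $H(P_G)=H(Q)\to0$ as $n\to\infty$, whereas $H^*\ge H(P_1)=\log n$. □

## 3 Combining mixtures with Jaffray's algorithm

The following procedure encloses $H^*$ between two values.

**Definition of algorithm M**

> Step 1. Determine the mixture $P_M$ of $P_1,\dots,P_k$ with maximum entropy; put $H_M=H(P_M)$.
>
> Step 2. For each $\omega$ put $\pi(\omega)=\overline P(\{\omega':p_M(\omega')\le p_M(\omega)\})$; let $\Pi(S)=\max_{\omega\in S}\pi(\omega)$, with $\Pi(\emptyset)=0$.
>
> Step 3. Apply algorithm J to $\Pi$; let $H_\Pi$ be the entropy of the result.
>
> Step 4. Return $P_M$ and the interval $[H_M,H_\Pi]$.

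Every mixture is consistent. The possibility measure $\Pi$ is 2-alternating and dominates $\overline P$. Therefore $H_M\le H^*\le H_\Pi$.

Step 1 is a concave maximization over a simplex. The ellipsoid method [9] finds a rational mixture with entropy at least $H_M-2^{-s}$ in time polynomial in $s$ and the input length. We state our bounds for the exact $P_M$; a numerical implementation loses a further $2^{-s}$. Steps 2 and 3 are also polynomial, since for a possibility measure only a chain of events has to be examined [19].

We use a classical fact [17], obtained by differentiating along a segment. If $\hat P$ maximizes entropy on a convex set containing $P$, then

$$E_P(-\log\hat p)\le H(\hat P),\qquad\|p-\hat p\|_1^2\le2\,(H(\hat P)-H(P)). \tag{2}$$

The second inequality follows from the first by Pinsker's inequality.

## 4 Properties of algorithm M

For $\kappa,x\in[0,1]$ define

$$\Phi_\kappa(x)=(1-\kappa)x+\int_0^\kappa\min(1,x/t)\,dt .$$

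The function $\Phi_\kappa(x)-x$ is concave in $x$, and equals $x(1-\kappa+\ln(\kappa/x))$ for $0<x\le\kappa$. Hence

$$\max_{x}\,(\Phi_\kappa(x)-x)=\kappa e^{-\kappa},\quad\text{attained at }x=\kappa e^{-\kappa}. \tag{3}$$

Also, $0\le\partial\Phi_\kappa(x)/\partial\kappa\le1$.

Both upper bounds below start in the same way. Let $r:\Omega\to[1/N,1]$ satisfy $r\ge p_M$, and put $\ell=-\log r$, so that $0\le\ell\le L$. By (2) and Markov's inequality,

$$E_{P_j}(\ell)\le H_M\quad\forall j,\qquad\overline P(\ell>t)\le\min(1,H_M/t)\quad\forall t>0. \tag{4}$$

By Gibbs' inequality, every probability $Q$ satisfies

$$H(Q)\le E_Q(\ell)+\log\sum_\omega r(\omega). \tag{5}$$

**Proposition 1** *For every $k$, $\;H_\Pi\le L\,\Phi_1(H_M/L)+1\le H_M+L/e+1$.*

Proof. Take $r=\min(1,p_M+1/N)$, whose sum is at most 2. On the sets $\{\ell>t\}$, $\Pi$ coincides with $\overline P$. If $Q\le\Pi$, then (4) gives

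$$E_Q(\ell)=\int_0^LQ(\ell>t)\,dt\le L\,\Phi_1(H_M/L).$$

Now apply (5) and (3). □

The proof is unchanged if Step 2 uses any distribution within $1/N$ of $p_M$ at each atom. By (2), Step 1 provides one in polynomial time.

When $k$ is much smaller than $N$, most atoms have small mass under every $P_j$. On those atoms a gamble can be imitated by a random event, and this improves the bound on $H^*$.

**Theorem 1** *Let $\kappa=\min(1,\log k/\log N)$. Then*

$$H^*\le L\,\Phi_\kappa(H_M/L)+3\log L+3.$$

*In particular, $H^*-H_M\le\kappa e^{-\kappa}\log N+3\log\log N+3$.*

Proof. Take $r=\max(p_M,\frac1k\sum_jp_j,\frac1N)$, whose sum is at most 3. Put $b=\min(L,\log k+3\log L)$, and let $Q$ be consistent. By (4),

$$E_Q(\min(\ell,b))\le\int_0^b\min(1,H_M/t)\,dt. \tag{6}$$

Suppose $b<L$, so that $k<N$, and let $g=(\ell-b)^+/(L-b)$. Then $0\le g\le\ell/L\le1$, whence $E_{P_j}(g)\le H_M/L$. If $g(\omega)>0$, then

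$$p_j(\omega)\le k\,r(\omega)\le k2^{-b}=L^{-3}\quad\text{for all }j.$$

Form a random event $S$ by including each $\omega$ independently with probability $g(\omega)$. The variable $P_j(S)$ has mean $E_{P_j}(g)$. It is a sum of independent terms whose squared ranges add up to at most $L^{-3}$. By Hoeffding's lemma [12] it is sub-Gaussian with variance parameter $L^{-3}/4$. Consistency and the usual bound for a maximum of $k$ such variables give

$$E_Q(g)=\mathbb E\,Q(S)\le\mathbb E\max_jP_j(S)\le\frac{H_M}L+\sqrt{\frac{\ln k}{2L^3}}\le\frac{H_M+1}L .$$

Therefore

$$E_Q((\ell-b)^+)\le(1-b/L)H_M+1, \tag{7}$$

which is trivially true also when $b=L$.

By (5), (6) and (7), $H(Q)\le L\,\Phi_{b/L}(H_M/L)+1+\log3$. Since $0\le b/L-\kappa\le3(\log L)/L$, the first claim follows. The second follows from (3). □

We now show that no efficient algorithm can improve this curve at any point. We use the main theorem of [11], with its two integer parameters taken equal.

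**Theorem (Guruswami and Lee)** *Fix an integer $c\ge2$ and $\theta>0$. Given a hypergraph $(V,\mathcal E)$ whose edges have $c^2$ vertices, it is NP-hard to distinguish the following cases.*

- *(Y) $V$ can be coloured with $c$ colours so that each colour occurs at least $c-1$ times in each edge.*
- *(N) Every set of at least $\theta|V|$ vertices contains an edge.*

Deleting isolated vertices preserves both cases, so we assume that there are none.

**Theorem 2** *Fix $\kappa\in(0,1]$, $x\in(0,1)$ and $\varepsilon>0$. Given $k\le N^\kappa$ rational probabilities on $N$ atoms, it is NP-hard to distinguish*

$$H^*\le(x+\varepsilon)\log N\qquad\text{from}\qquad H^*\ge(\Phi_\kappa(x)-\varepsilon)\log N .$$

Proof. By continuity we may assume that $x$ is rational. Let $c$ be a large integer, depending only on $\kappa,x,\varepsilon$, and put

$$T=\lfloor\kappa c\rfloor-2,\qquad\theta=x/c^3,\qquad w_t=\min(1,cx/t)\quad(1\le t\le c).$$

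The $w_t$ are nonincreasing, and $w_c=x$.

Given $(V,\mathcal E)$, let $m=c|V||\mathcal E|$. The space $\Omega$ consists of a block $B_0=\{o\}$ and of blocks $B_t$ with $m^t$ atoms, for $t\in\{1,\dots,T\}\cup\{c\}$. For $1\le t\le T$, we regard $B_t$ as the vertex set of $m^t/|V|$ disjoint copies of the hypergraph. The generating probabilities are:

- the point mass $U_{\{o\}}$;
- $P_{\rm top}=x\,U_{B_c}+(1-x)U_{\{o\}}$;
- $P_F=w_tU_F+(1-w_t)U_{\{o\}}$, for each edge $F$ of each block $B_t$ with $1\le t\le T$.

We have $m^c\le N\le2m^c$ and $k\le m^{T+2}\le N^\kappa$. Since $c$ is fixed, the construction takes polynomial time.

*Case (Y).* Colour every copy as in (Y), with the residues modulo $c$ as colours. For each residue $i$, let $S_i$ consist of $B_c$ and, for $1\le t\le T$, the atoms of $B_t$ with colours $i+1,\dots,i+t$.

An edge $F$ of $B_t$ has at least $(c-t)(c-1)$ vertices outside $S_i$, so $U_F(S_i)\le(t+1)/c$. Thus $P_F(S_i)\le x+1/c$. Also $P_{\rm top}(S_i)=x$ and $o\notin S_i$, so $\overline P(S_i)\le x+1/c$.

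Each atom of $B_t$ belongs to exactly $t$ of the $c$ events $S_i$. Averaging over $i$, every consistent $Q$ satisfies

$$\sum_t\frac tc\,Q(B_t)\le x+\frac1c. \tag{8}$$

There are at most $m$ blocks, so

$$H(Q)\le\log m+\sum_tQ(B_t)\,t\log m\le(x+2/c)\log N. \tag{9}$$

*Case (N).* Put $\gamma=1-1/c$. Let $Q$ be uniform within each block, with

$$Q\Big(\bigcup_{s\ge t}B_s\Big)=\gamma w_t\qquad\text{for }t\in\{1,\dots,T\}\cup\{c\},$$

and with the remaining mass on $o$. We claim that $Q$ is consistent.

If $o\in S$, then $\overline P(S)=1$. If $S\subseteq B_c$, then $Q(S)=\gamma P_{\rm top}(S)$. Any other event $S$ meets an edge, so

$$\overline P(S)\ge x/c^2=c\,\theta. \tag{10}$$

By (N), if $S$ contains no edge of a block $B_t$ with $1\le t\le T$, it contains less than a fraction $\theta$ of that block. All such blocks together contribute at most $\theta$ to $Q(S)$. There are two possibilities.

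- If $S$ contains no edge at all, then $Q(S)\le\theta+\gamma P_{\rm top}(S)$.
- Otherwise, take an edge $F\subseteq S$ in a block $B_t$ of least index. Then $Q(S)\le\theta+\gamma w_t=\theta+\gamma P_F(S)$.

In both cases (10) gives $Q(S)\le(1/c+\gamma)\overline P(S)=\overline P(S)$, which proves the claim.

Since $c\log m\ge\log N-1\ge\gamma\log N$, we obtain

$$H^*\ge\sum_tQ(B_t)\,t\log m\ge\gamma^2\Big(\frac1c\sum_{t=1}^Tw_t+\Big(1-\frac Tc\Big)x\Big)\log N .$$

The sum of the $w_t/c$ is a Riemann sum for the integral in $\Phi_\kappa(x)$, so the coefficient of $\log N$ tends to $\Phi_\kappa(x)$ as $c\to\infty$. Together with (9), this proves the theorem for $c$ large enough. □

**Corollary 1** *Fix $\kappa\in(0,1]$ and $\varepsilon>0$, and assume P $\ne$ NP. On envelopes with $k\le N^\kappa$, no polynomial-time algorithm can always do any one of the following:*

- *(a) return a consistent probability with entropy at least $H^*-(\kappa e^{-\kappa}-\varepsilon)\log N$;*
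- *(b) return an upper bound exceeding $H^*$ by at most $(\kappa e^{-\kappa}-\varepsilon)\log N$;*
- *(c) estimate $H^*$ within a constant factor.*

Proof. For (a) and (b), apply Theorem 2 with $x=\kappa e^{-\kappa}$ and with $\varepsilon/4$. By (3), the two cases are $(\kappa e^{-\kappa}-\varepsilon/2)\log N$ apart. The entropy of the output in (a), or the bound in (b), would separate them. For (c), note that $\Phi_\kappa(x)/x\to\infty$ as $x\to0$. □

Since $\kappa e^{-\kappa}$ increases on $[0,1]$, Theorem 1 matches (a) for every fixed $\kappa$. For unrestricted $k$, Proposition 1 matches both (a) and (b), with the constant $1/e$.

Proposition 1 also has a consequence that involves no complexity assumption.

**Proposition 2** *Every coherent upper probability is dominated by a possibility measure whose maximum entropy is at most $H^*+(\log N)/e+1$. Conversely, for every $\varepsilon>0$ there are coherent upper probabilities, with $N$ arbitrarily large, such that every dominating 2-alternating capacity has maximum entropy at least $H^*+(1/e-\varepsilon)\log N$.*

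Proof. The first claim is Proposition 1, applied to any generating list.

For the second, take $x=1/e$ and $w_t$ as above. Use the blocks $B_0=\{o\},B_1,\dots,B_c$, with $|B_t|=m^t$, where $m\ge2c$ is a multiple of $c$. Let the generators be $w_tU_{B_t}+(1-w_t)U_{\{o\}}$ for $1\le t\le c$. Colour each of $B_1,\dots,B_c$ evenly with $c$ colours. The argument for (8) and (9) then gives $H^*\le(1/e+2/c)\log N$.

Let $P_J$ be the output of algorithm J on a dominating 2-alternating capacity, and put $D_t=\{p_J<m^{-t}\}$ for $1\le t<c$. At most $m^t$ atoms lie outside $D_t$. By Property 2,

$$P_J(D_t)\ge\overline P(D_t)\ge(1-1/m)\,w_{t+1}.$$

Therefore

$$H(P_J)\ge\log m\sum_{t=1}^{c-1}P_J(D_t)\ge(1-1/m)\log m\sum_{t=2}^cw_t .$$

Divided by $\log N$, the last expression tends to $\Phi_1(1/e)=2/e$ as $c\to\infty$. □

## 5 A probabilistic analysis

We now compare the three algorithms on random inputs. The generator used in [3] is not described there. We take $P_1,\dots,P_k$ independent and uniformly distributed on the probability simplex. Limits are for $N\to\infty$, and all estimates are uniform in $k$.

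**Theorem 3** *Put $\rho=2^{-N/(k-1)}$. Each of the following holds with probability tending to one.*

- *(a) If $2\le k\le N/(100\log N)$, then $H^*-H_M\le N^{33}\rho$ and $\|p^*-p_M\|_1\le N^{17}\sqrt\rho$.*
- *(b) In the same range, $P_J$ is inconsistent and $P_G(\Omega)<1$.*
- *(c) If $k\ge2N$, then $P_J=P_G=P^*=U_\Omega$.*

The reason for (a) and (b) is that there are many events on which all the $P_j$ nearly agree. By (1), each of them imposes an approximate equation on every consistent probability. Finding such events by the second moment method is familiar from random number partitioning [14, 18]. Here we must also show that they constrain every direction orthogonal to the $p_j$ and to the constant vector. We do this by estimating their frame potential, in the sense of [4].

Assume $2\le k\le N/(100\log N)$, so that $\rho\le N^{-100}$, and let $N$ be large. If $N$ is odd, add a dummy atom to which all probabilities give mass zero. There are now $2n$ atoms. Let $\mathcal B$ be the family of events with $n$ atoms, and let $\sigma_S$ be the vector equal to $1$ on $S$ and $-1$ elsewhere. Put

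$$\tau=N^{-9},\qquad\delta=N^{-12},\qquad\eta=N^{20}\rho,$$

$$R=\{z\in\mathbb R^k:|z_k|\le\delta,\ |z_j-z_k|\le\eta\ \ \forall j\}.$$

The volume of $R$ is $v=2\delta(2\eta)^{k-1}\ge N^82^{-N}$. Write $\mathbf 1$ for an all-ones vector and $e_j$ for the unit vectors of $\mathbb R^k$. For $y\in\{0,\tau\mathbf 1,-\tau e_1,\dots,-\tau e_k\}$ define

$$\mathcal T_y=\{S\in\mathcal B:(P_1(S),\dots,P_k(S))\in\tfrac12\mathbf 1+y+R\}.$$

Finally, let $\mathcal L\subseteq\mathbb R^{2n}$ be the span of $\mathbf 1,p_1,\dots,p_k$, and write $d(S)=\sum_{\omega\in S}d(\omega)$.

**Proposition 3** *With probability $1-O(k/N)$, all the $\mathcal T_y$ are non-empty and, for every $d\perp\mathcal L$, some $S\in\mathcal T_0$ has $|d(S)|\ge\|d\|_2/3$.*

Proof. *Overlaps.* Let $S,S'$ be independent and uniform in $\mathcal B$. Put $a=|S\cap S'|$ and $X=\sigma_S\cdot\sigma_{S'}=4a-2n$. By [12], $\Pr(|X|\ge t)\le2e^{-t^2/(8n)}$. Since $k=o(N)$, for fixed $i$ and $K$ we have

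$$\mathbb E\big[|X|^ie^{KkX^2/N^2}\big]=O(N^{i/2}). \tag{11}$$

The law of $a$ is proportional to $\binom na^2$. Hence $\mathbb E[a^2\varphi(X)]=\mathbb E[(n-a)^2\varphi(X+4)]$ for every function $\varphi$. Moreover $a^2-(n-a)^2=nX/2$ and $a^2+(n-a)^2=n^2/2+X^2/8$. If $\varphi'$ is convex, the trapezoid rule therefore gives

$$\mathbb E[X\varphi(X)]=\frac2n\mathbb E\big[(n-a)^2(\varphi(X+4)-\varphi(X))\big]\le\mathbb E\Big[\Big(2n+\frac{X^2}{2n}\Big)\varphi'(X)\Big].$$

Take $\varphi=X\psi$ with $\psi=\exp(kX^2/(8n^2))$, and put $D=2n-k-1$. The inequality becomes

$$\frac D{2n}\mathbb E[X^2\psi]\le2n\,\mathbb E\psi+\frac k{8n^3}\mathbb E[X^4\psi].$$

With (11), we obtain

$$\mathbb E\psi=1+O(k/N),\qquad\mathbb E[(X^2-4n^2/D)\psi]\le O(k/N). \tag{12}$$

*Densities.* Fix $S,S'$. The masses that $P_j$ gives to their four constituents have a Dirichlet law, whose parameters are the numbers of non-dummy atoms in the constituents. Let $f$ be the density of $(P_j(S),P_j(S'))$.

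If all four parameters are positive, the Dirichlet density is $(N-1)(N-2)(N-3)$ times a multinomial probability, so $f\le N^3$. If they are all at least 2, its derivative along an edge direction of the simplex is $N-1$ times a difference of two Dirichlet densities. Then $f$ is $N^4$-Lipschitz in each argument.

For $|X|\le n$, a beta integral gives

$$f(\tfrac12,\tfrac12)=\tfrac12(N-1)(N-2)\,u_au_{n-a},\qquad u_a=4^{1-a}\binom{2a-2}{a-1}.$$

The dummy atom does not affect this formula, because also $u_a=2^{3-2a}\binom{2a-3}{a-1}$. Stirling's formula gives $u_a=(\pi(a-\frac34))^{-1/2}(1+O(a^{-2}))$. Putting $f_0=2(N-1)(N-2)/(\pi(2n-3))$, we find

$$f(\tfrac12,\tfrac12)=f_0\Big(1-\frac{X^2}{(2n-3)^2}\Big)^{-1/2}(1+O(N^{-2})).$$

Consequently, for $|X|\le n$,

$$\chi:=\big(f(\tfrac12,\tfrac12)/f_0\big)^k=\psi\,\exp\Big(O\Big(\frac k{N^2}\Big(1+\frac{X^4}{N^2}\Big)\Big)\Big). \tag{13}$$

By (11), $\mathbb E[(N+X^2)|\chi-\psi|;\,|X|\le n]=O(k/N)$.

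Similarly, the density of $P_j(S)$ is $N^2$-Lipschitz, and at $\frac12$ it equals $(N-1)u_n=\sqrt{f_0}\,(1+O(1/N))$. All coordinates of points of $y+R$ are at most $3\tau$ in absolute value. Thus

$$\Pr(S\in\mathcal T_y)=vf_0^{k/2}(1+O(k/N)). \tag{14}$$

*Moments.* Put $h_{yy'}(S,S')=\Pr(S\in\mathcal T_y,\,S'\in\mathcal T_{y'})/(v^2f_0^k)$. If $|X|\le n$, the Lipschitz bound gives $h_{yy'}=\chi\,(1+O(N^{-4}))$. The pairs with $|X|>n$ contribute $O(N^{-5})$ to the mean of $h_{yy'}$, as follows.

- Those with $2\le a\le n-2$ have $h_{yy'}\le N^{3k}\le2^{3N/100}$, and their total probability is at most $2e^{-n/8}$.
- The others have $h_{yy'}=O(1/v)$ by (14), and their total probability is $O(N^32^{-N})$.

The contribution of $|X|>n$ to (12) is exponentially small, since $\psi\le e^{k/2}$.

Let $Z_y=|\mathcal T_y|/(|\mathcal B|vf_0^{k/2})$. Let $C$ be the average of $\sigma_S\sigma_S^{\mathsf T}$ over $\mathcal T_0$, with $C=0$ if $\mathcal T_0$ is empty. Its squared Frobenius norm $\|C\|^2$ is the average of $X^2$ over pairs from $\mathcal T_0$. Hence $\mathbb E[Z_yZ_{y'}]=\mathbb E\,h_{yy'}$ and $\mathbb E[Z_0^2\|C\|^2]=\mathbb E[X^2h_{00}]$. From (12)–(14),

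$$\mathbb EZ_0=1+O(k/N),\quad\mathbb EZ_0^2=1+O(k/N),\quad\mathbb E(Z_0-Z_y)^2=O(N^{-4}), \tag{15}$$

$$\mathbb E\big[Z_0^2(\|C\|^2-4n^2/D)\big]\le O(k/N). \tag{16}$$

*Conclusion.* Let $W$ be the event that all the $\mathcal T_y$ are non-empty. Outside $W$ we have $Z_0^2\le\sum_y(Z_0-Z_y)^2$, so

$$\mathbb E[Z_0^2;W^c]=O(N^{-3}). \tag{17}$$

Suppose $W$ holds, and let $w=\mu\mathbf 1+\sum_j\lambda_jp_j$. For $S\in\mathcal T_y$ we have $|\sigma_S\cdot w-2\lambda\cdot y|\le4\delta\|\lambda\|_1$. Taking $y=-\tau e_j$ and summing over $j$ gives $\|\lambda\|_1\le N^{3/2}\|w\|_2/\tau$. In particular $\dim\mathcal L=k+1$. Taking $y=0$ now gives $|\sigma_S\cdot w|\le4N^{-3/2}\|w\|_2$ for all $S\in\mathcal T_0$.

Let $\Theta$ be the orthogonal projection onto $\mathcal L^\perp$, which has rank $D$. We have just shown that $\operatorname{tr}(C\Theta)=2n-O(N^{-3})$. So, on $W$,

$$\Big\|C-\frac{2n}D\Theta\Big\|^2=\|C\|^2-\frac{4n^2}D+O(N^{-3}).$$

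By (15)–(17), $\mathbb E[Z_0^2\|C-\frac{2n}D\Theta\|^2;W]=O(k/N)$. The inequalities of Chebyshev and Markov now show that, with probability $1-O(k/N)$, we have $Z_0\ge\frac12$, the event $W$ holds, and $\|C-\frac{2n}D\Theta\|\le\frac12$. Then $d^{\mathsf T}Cd\ge\|d\|_2^2/2$ for every $d\perp\mathcal L$. Since $\sigma_S\cdot d=2d(S)$, the claim follows. □

**Proposition 4** *If the conclusion of Proposition 3 holds, every consistent probability is within $N^{32}\rho$ of a mixture in the norm $\|\cdot\|_1$.*

Proof. Write a consistent distribution as $q=\sum_j\lambda_jp_j+\mu\mathbf 1/(2n)+d$ with $d\perp\mathcal L$. Then $\sum_j\lambda_j+\mu=1$. Put $\xi=\eta(1+\|\lambda\|_1)$.

For $S\in\mathcal T_y$ there is a number $z$, with $|z|\le\delta$, such that each $P_j(S)$ is within $\eta$ of $\frac12+y_j+z$. By (1),

$$\min_jy_j-\xi\le\lambda\cdot y-\mu z+d(S)\le\max_jy_j+\xi. \tag{18}$$

Taking $y=0$ gives $\|d\|_2\le3(\xi+\delta|\mu|)$, and hence $\|d\|_1\le N(\xi+\delta|\mu|)$. Taking $y=\tau\mathbf 1$ gives $(\tau-\delta)|\mu|\le\|d\|_1+\xi$. Together these yield $|\mu|\le2N\xi/\tau$ and $\|d\|_1\le2N\xi$. Taking $y=-\tau e_j$ then gives $\lambda_j\ge-3N\xi/\tau$.

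It follows that $\|\lambda\|_1\le1+8N^{11}\xi$. Since $N^{11}\eta\to0$, we get $\|\lambda\|_1\le2$ and $\xi\le3\eta$. Thus $\|q-\sum_j\lambda_j^+p_j\|_1=O(N^{11}\eta)=O(N^{31}\rho)$. Normalizing the weights $\lambda_j^+$ at most doubles this distance. □

Proof of Theorem 3. (a) Two distributions at distance at most $t\le\frac12$ have entropies differing by at most $t\log(N/t)$ [7]. Apply this to $P^*$ and the mixture given by Proposition 4, with $t=N^{32}\rho$. This yields $H^*-H_M\le N^{33}\rho$. The bound on $\|p^*-p_M\|_1$ follows from (2).

(b) Put $\zeta=N^{-32}$ and $\beta=3N^{-2}\ln N$. We first show that three facts hold with probability tending to one. Here $I$ ranges over the non-empty subsets of $\{1,\dots,k\}$, and $t=|I|$.

*(i) No mixture of the $p_j$, $j\in I$, is within $\zeta$ of a constant on $2t$ atoms.* The weight vectors have a $\zeta$-net for $\|\cdot\|_1$ of size at most $(N/\zeta)^{t-1}$. A violation gives a net point at which the $2t$ values differ by at most $4\zeta$. Fix a net point, choose $j$ with weight at least $1/t$, and condition on the other probabilities. The $2t$ values of $p_j$ have joint density at most $N^{2t}$, and they must lie in a set of volume at most $(N\zeta)^{2t-1}$. There are at most $N^{3t}$ choices of $I$ and of the atoms. So the failure probability is at most $\sum_{t\ge1}(N^8\zeta)^t$.

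*(ii) If $t\ge2$ and $0<|A|<2t$, the values $P_j(A)$, $j\in I$, do not all lie within $\zeta$ of one another.* Each has density at most $N$. So the failure probability is at most $\sum_{t\ge2}N^{3t}(2N\zeta)^{t-1}$.

*(iii) Every $p_j$ has minimum at most $\beta$, and $\overline P(\{\omega\})>2\beta$ for every $\omega$.* The failure probability is at most $k(1-N\beta)^{N-1}+N(2N\beta)^2$.

Assume these facts and the conclusion of Proposition 4. Suppose that J or G returns a consistent probability $Q$, and let $A$ be the first set selected. By Property 1, $Q(A)=\overline P(A)$, and $q$ attains its minimum at every atom of $A$.

Take a mixture, with weights $\lambda_j$, within $N^{-68}$ of $q$. Put $I=\{j:\lambda_j\ge N^{-34}\}$. Then $q$ is within $\zeta$ of a mixture of the $p_j$ with $j\in I$, so (i) gives $|A|<2t$. Moreover,

$$\sum_j\lambda_j(\overline P(A)-P_j(A))\le N^{-68},$$

so $\overline P(A)-\zeta\le P_j(A)\le\overline P(A)$ for $j\in I$. By (ii), $t=1$. Hence $I=\{j\}$ and $A=\{\omega\}$ for some $j$ and $\omega$, and

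$$\overline P(\{\omega\})=\min q\le\min p_j+\zeta\le2\beta .$$

This contradicts (iii). Properties 2 and 3 now give (b).

(c) The centroid of the simplex is $U_\Omega$. By Grünbaum's inequality [10], $\Pr(P_j(S)\ge|S|/N)\ge1/e$ for every $S$. Hence $U_\Omega$ is inconsistent with probability at most $2^N(1-1/e)^{2N}$, which tends to zero. When it is consistent, Property 1 shows that both algorithms give every atom at least $1/N$. Their total mass is at most 1, so both return $U_\Omega$. □

## 6 Conclusions

For coherent upper probabilities given as envelopes of at most $N^\kappa$ precise probabilities, with $0<\kappa\le1$ fixed, the best entropy loss achievable in polynomial time is $(\kappa e^{-\kappa}+o(1))\log N$, unless P = NP. The best mixture attains it. Jaffray's algorithm keeps a role outside the 2-monotone case: applied to the possibility measure built from that mixture, it gives an upper bound that is asymptotically optimal for unrestricted $k$.

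On uniformly random envelopes with $2\le k\le N/(100\log N)$, the mixture is far more accurate than its worst-case bound, while algorithm G returns a probability only with vanishing frequency. These statements are asymptotic and do not conflict with the experiments of [3] on small spaces.

Two ranges remain open. We have not determined the optimal worst-case error when $k=N^{o(1)}$, in particular for fixed $k$. For random envelopes, Theorem 3 locates the passage from failure to success of J and G only up to a factor of order $\log N$ in $k$.

## References

[1] J. Abellán, S. Moral, An algorithm to compute the upper entropy for order-2 capacities, *Int. J. of Uncertainty, Fuzziness and Knowledge-Based Systems*, **14** (2006) 141–154.

[2] M. Amarante, F. Maccheroni, M. Marinacci, L. Montrucchio, Cores of non-atomic market games, *Int. J. of Game Theory*, **34** (2006) 399–424.

[3] P. Baroni, P. Vicig, *On computing the maximum-entropy probability consistent with a capacity*.

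[4] J. J. Benedetto, M. Fickus, Finite normalized tight frames, *Advances in Computational Mathematics*, **18** (2003) 357–385.

[5] L. J. Billera, J. Raanan, Cores of nonatomic linear production games, *Mathematics of Operations Research*, **6** (1981) 420–423.

[6] M. Caprio, M. Sultana, E. Elia, F. Cuzzolin, Credal learning theory, arXiv:2402.00957 (2024).

[7] T. M. Cover, J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley (Hoboken, 2006).

[8] Q. Fang, S. Zhu, M. Cai, X. Deng, On computational complexity of membership test in flow games and linear production games, *Int. J. of Game Theory*, **31** (2002) 39–45.

[9] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (Berlin, 1988).

[10] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. of Mathematics*, **10** (1960) 1257–1261.

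[11] V. Guruswami, E. Lee, Strong inapproximability results on balanced rainbow-colorable hypergraphs, *Combinatorica*, **38** (2018) 547–599; also ECCC TR14-043.

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. of the American Statistical Association*, **58** (1963) 13–30.

[13] J.-Y. Jaffray, On the maximum-entropy probability which is consistent with a convex capacity, *Int. J. of Uncertainty, Fuzziness and Knowledge-Based Systems*, **3** (1995) 27–33.

[14] N. Karmarkar, R. M. Karp, G. S. Lueker, A. M. Odlyzko, Probabilistic analysis of optimum partitioning, *J. of Applied Probability*, **23** (1986) 626–645.

[15] G. J. Klir, An update on generalized information theory, *Proc. of ISIPTA 03* (Lugano, 2003) 321–334.

[16] I. Montes, E. Miranda, P. Vicig, 2-monotone outer approximations of coherent lower probabilities, *Int. J. of Approximate Reasoning*, **101** (2018) 181–205.

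[17] F. Topsøe, Information-theoretical optimization techniques, *Kybernetika*, **15** (1979) 8–27.

[18] P. Turner, R. Meka, P. Rigollet, Balancing Gaussian vectors in high dimension, *Proc. of COLT* (2020).

[19] T.-A. Vu, S. Destercke, F. Pichon, Upper entropy for 2-monotone lower probabilities, arXiv:2603.23558 (2026).

[20] P. Walley, *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall (London, 1991).

[21] K. Wang, G. A. Faza, F. Cuzzolin, S. L. Chau, D. Moens, H. Hallez, Learning credal ensembles via distributionally robust optimization, arXiv:2602.08470 (2026).
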